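\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\All}{\mathbf{A}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\limp}{\supset}
\newcommand{\Str}{\mathit{Str}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\last}{\mathit{last}}
\newcommand{\car}{\mathit{car}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\peek}{\mathit{peek}}
\newcommand{\start}{\mathit{start}}
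\newcommand{\CTLS}{CTL$^*$}
\newcommand{\ET}{\textsc{exptime}}
\newcommand{\ES}{\textsc{expspace}}
\newcommand{\PS}{\textsc{pspace}}

\title{Synthesis Under Assumptions Beyond the Implication:\\
Hidden Variables and Branching Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminof, De Giacomo, Murano and Rubin treat an environment assumption as a set of environment strategies. For linear-time assumptions and a fully informed agent, they prove that synthesis under assumptions reduces to synthesis of the implication from the assumption to the goal, and is 2\ET-complete for LTL. We remove both restrictions. For regular assumptions we give a necessary and sufficient condition for the reduction to be correct for all goals, and we show that testing the condition is 2\ET-complete for LTL. We then solve synthesis for LTL goals whether or not the condition holds. Under LTL assumptions the problem is 3\ET-complete, already with one hidden variable, and it is 2\ES-complete for a blind agent. Under \CTLS{} assumptions it is 3\ET-complete, and under CTL and $\mu$-calculus assumptions it is 2\ET-complete, with or without hidden variables. The lower bounds for synthesis hold for a fixed goal.
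\end{abstract}

\section{Introduction}

An agent that plans relies on a model of its environment. Aminof, De Giacomo, Murano and Rubin~\cite{ADMR} proposed to read such a model as a \emph{set of environment strategies}. A linear-time formula $\omega$ stands for the strategies that enforce $\omega$, and the agent has to achieve its goal $\gamma$ against each of them. Their main theorem says that this is possible exactly when the agent can realize
\[ \omega \limp \gamma , \]
although the two problems need not have the same solutions. It follows that LTL synthesis under assumptions is 2\ET-complete, like plain LTL synthesis~\cite{PR89}. The same complexity has since been established for structured multi-agent assumptions~\cite{ADPR}.

The theorem has two restrictions: the agent sees every variable, and the assumption is linear-time. In plain LTL synthesis, neither hidden variables nor a move to \CTLS{} changes the complexity~\cite{KV00}. So one may expect the restrictions to be inessential, and ask:
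\begin{quote}
\emph{For which assumptions does the implication give the right answer?}
\end{quote}
We answer this question for regular assumptions (Theorem~\ref{thm:char}). Erase the hidden variables from the models of $\omega$, and consider the environments that enforce the resulting property. The implication is correct for all goals if and only if every model of $\omega$ that \emph{looks like} a play of such an environment \emph{is} a play of an environment enforcing $\omega$. With no hidden variables this is a tautology, and we recover the theorem of~\cite{ADMR}. With hidden variables it can fail, and for LTL it is 2\ET-complete to decide whether it holds (Theorem~\ref{thm:test}). This leads to a second question:
\begin{quote}
\emph{How hard is synthesis under assumptions in general?}
\end{quote}
For branching-time assumptions, this study was proposed as future work in~\cite{ADMR}. We prove the following.

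\begin{theorem}[Solving synthesis under assumptions]\label{thm:main}
Deciding whether a goal is realizable under an assumption is complete, under polynomial-time reductions, for the classes below.
\begin{center}\upshape
\begin{tabular}{ll|ccc}
Assumption & Goal & Full observation & Partial observation & Blind agent\\ \hline
LTL & LTL & 2\ET~\cite{ADMR} & 3\ET & 2\ES\\
\CTLS & LTL & 3\ET & 3\ET & 2\ES\\
CTL, $\mu$-calculus & LTL & 2\ET & 2\ET & \ES\\
NPT & DPW & \ET & \ET & \PS
\end{tabular}
\end{center}
Here NPT are nondeterministic parity tree automata and DPW are deterministic parity word automata. In all entries other than the one quoted from~\cite{ADMR}, hardness holds for the goal $\F g$, where $g$ is a variable.
\end{theorem}

For LTL, one hidden variable, one visible variable and one action variable suffice for 3\ET-hardness (Theorem~\ref{thm:three}). Thus the failure of the implication cannot be repaired by any other polynomial-time reduction to LTL synthesis. Solutions may also need triply exponential memory (Corollary~\ref{cor:memory}). The extra exponential carries over to planning and to finite traces.

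Several ingredients come from earlier work. Passing from a set of strategies to the set of its traces is the method of~\cite{ADPR,ADMR26}. Projecting hidden variables away before determinizing is standard~\cite{KV00,DV16}. Our lower bounds use Reif's idea of checking a computation at secret positions~\cite{Reif}, and address counters with challenges in the style of Vardi and Stockmeyer~\cite{VS85}. What we add to the latter is the observation that an environment enforcing $\omega$ must be ready for challenges that the agent never makes, and would not know where to make. This lets a short assumption guarantee that exponentially many \emph{hidden} bits are updated correctly.

\section{Synthesis and Specifications}

Let $V$, $H$ and $A$ be disjoint finite sets of Boolean variables. The environment controls the \emph{visible} variables $V$ and the \emph{hidden} variables $H$, and the agent controls $A$. Put $E=V\cup H$, $\E=2^E$, $\V=2^V$ and $\A=2^A$. We speak of \emph{partial observation} in general, of \emph{full observation} if $H=\emptyset$, and of a \emph{blind} agent if $V=\emptyset$.

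A \emph{trace} is a sequence $\pi=(e_0\cup a_0)(e_1\cup a_1)\cdots$ with $e_i\in\E$ and $a_i\in\A$. We write $v_i=e_i\cap V$. An \emph{environment strategy} is a map $\sigma:\A^*\to\E$, and $\pi$ \emph{complies} with it if $e_i=\sigma(a_0\cdots a_{i-1})$ for all $i$. An \emph{agent strategy} is a map $\tau:\V^+\to\A$, and $\pi$ complies with it if $a_i=\tau(v_0\cdots v_i)$ for all $i$. So the environment moves first in each step. The \emph{play} of $\tau$ and $\sigma$ is the unique trace that complies with both.

A strategy of either player \emph{realizes} a set $L$ of traces if all traces that comply with it are in $L$. We write $\Str(L)$ for the set of environment strategies realizing $L$. This set does not depend on which variables are hidden. We call $L$ \emph{realizable} if some agent strategy realizes it, and we write $L\limp\Gamma$ for the set of traces that are outside $L$ or inside $\Gamma$.

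The \emph{histories} of $\pi$ are the words $e_0a_0\cdots a_{i-1}e_i$, and its \emph{views} are the words $v_0a_0\cdots a_{i-1}v_i$. The map $\obs$ erases the variables of $H$. Thus $\obs(\pi)$ is a trace of the full-observation setting with variables $V$ and $A$, and its histories are the views of $\pi$. Whether $\pi$ complies with an agent strategy depends only on $\obs(\pi)$.

\subsubsection*{Linear-time specifications}
We use LTL with the operators $\X,\U,\F,\G$, and identify a formula with its set of models. NBW stands for nondeterministic B\"uchi word automaton. A parity automaton accepts a run if the largest color seen infinitely often is even. A set of traces is \emph{regular} if an NBW accepts it. Regular sets are closed under Boolean operations and under images and preimages of $\obs$. Every non-empty regular set contains an ultimately periodic trace.

\begin{fact}[see~\cite{VW94,Pit07,SVW87,GTW}]\label{fact:words}\hspace{0pt}
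\begin{enumerate}
\item An LTL formula of size $n$ translates into an NBW with $2^{O(n)}$ states.
\item An NBW with $m$ states translates into a DPW with $2^{O(m\log m)}$ states and $O(m)$ colors. A nondeterministic parity word automaton with $m$ states translates into an NBW with $O(m^2)$ states.
\item Universality of NBW is in \PS.
\item Parity games are positionally determined. A game of size $m$ with $d$ colors can be solved in time $m^{O(d)}$. In particular, full-observation games with regular objectives are determined.
\end{enumerate}
\end{fact}

\subsubsection*{Branching-time specifications}
The \emph{tree} of an environment strategy $\sigma$ has node set $\A^*$. The root is labeled $\emptyset$, and the child $ua$ of a node $u$ is labeled $\sigma(u)\cup a$. Below the root, the branches spell the traces that comply with $\sigma$. A formula of CTL, \CTLS{} or the modal $\mu$-calculus \emph{defines} the set of strategies whose trees satisfy it. We write $\All$ and $\Ex$ for the path quantifiers. For instance, if $\omega$ is in LTL then $\All\X\omega$ defines $\Str(\omega)$.

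An NPT is a tuple $(Q,q_0,\Delta,\mathit{col})$ with $\Delta\subseteq Q\times\E\times Q^{\A}$. A run on $\sigma$ is a map $\rho:\A^*\to Q$ such that $\rho(\epsilon)=q_0$ and $(\rho(u),\sigma(u),a\mapsto\rho(ua))\in\Delta$ for all $u$. The NPT accepts $\sigma$ if some run satisfies the parity condition on every branch. A set of strategies is \emph{regular} if an NPT accepts it. Automata given as input are listed explicitly, together with their alphabets.

\begin{fact}[\cite{SE89,EJ99,MS95,KVW00}]\label{fact:trees}
Let $n$ be the size of a formula plus the number of variables. The set of strategies that the formula defines is accepted by an NPT with $2^{\mathrm{poly}(n)}$ states for CTL and the $\mu$-calculus, and with $2^{2^{\mathrm{poly}(n)}}$ states for \CTLS. The states, colors and transitions can be enumerated in space polynomial in these bounds.
\end{fact}
The automata in the literature read the tree of $\sigma$. To read $\sigma$ itself, they store the label of the current node in their state.

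\section{Synthesis under Assumptions}

We take the definition of~\cite{ADMR}, with the agent restricted to what it sees.

\begin{definition}[Synthesis under assumptions]
An \emph{assumption} is a non-empty set $\Omega$ of environment strategies, and a \emph{goal} is a set $\Gamma$ of traces. An agent strategy \emph{realizes $\Gamma$ assuming $\Omega$}, and is called a \emph{solution}, if its play with every $\sigma\in\Omega$ is in $\Gamma$. A linear-time assumption $\omega$ stands for $\Omega=\Str(\omega)$.
\end{definition}

A single hidden variable already breaks the reduction to the implication.

\begin{example}\label{ex:fail}
Let $V=\emptyset$, $H=\{h\}$ and $A=\{a\}$. Take $\omega=h\limp\X(h\leftrightarrow a)$ and $\gamma=\neg h$. The environment cannot predict $a$, so it realizes $\omega$ exactly when it starts with $h$ false. Hence every agent strategy realizes $\gamma$ assuming $\omega$. But no agent strategy realizes $\omega\limp\gamma$. Indeed, a blind agent fixes its second action in advance, and some trace starts with $h$ true and then matches that action.
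\end{example}

Let $\Tr(\Omega)$ be the set of traces that comply with some member of $\Omega$, and abbreviate $\Tr(\Str(L))$ to $\Tr(L)$. Directly from the definitions,
\begin{equation}\label{eq:exact}
\tau\text{ realizes }\Gamma\text{ assuming }\Omega
\quad\text{iff}\quad
\tau\text{ realizes }\Tr(\Omega)\limp\Gamma .
\end{equation}
The next two lemmas describe $\Tr(\Omega)$. Both use standard constructions (for the first, compare~\cite{ADPR}). Call a history \emph{winning for $L$} if the environment can continue from it so that the whole trace is in $L$, whatever actions follow.

\begin{lemma}\label{lem:linear}
A trace is in $\Tr(L)$ iff it is in $L$ and all its histories are winning for $L$. From a DPW for $L$ one obtains a DPW for $\Tr(L)$ by solving its parity game and adding one rejecting sink.
\end{lemma}
\begin{proof}
If $\pi$ complies with $\sigma\in\Str(L)$, then $\pi\in L$, and $\sigma$ shows that the histories of $\pi$ are winning. Conversely, suppose $\pi\in L$ has only winning histories. Let the environment follow $\pi$ for as long as the actions agree with $\pi$. If they first differ at step $i$, let it continue with a strategy that wins from $e_0a_0\cdots e_i$. This strategy realizes $L$, and $\pi$ complies with it.

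Whether $e_0a_0\cdots e_i$ is winning depends only on $e_i$ and on the state of the DPW after $i$ letters, and is decided by the parity game. Redirect the transitions of the losing pairs to the sink.
\end{proof}

\begin{lemma}\label{lem:branching}
If an NPT with $m$ states accepts $\Omega$, then an NBW with $O(m^2)$ states accepts $\Tr(\Omega)$. The NBW can be computed in space polynomial in $m\cdot|\E|\cdot|\A|$, plus the space needed to enumerate the NPT.
\end{lemma}
\begin{proof}
Let $P$ be the set of states from which the NPT accepts some strategy. Form a parity word automaton with the same states, initial state and colors. For every $(q,e,f)\in\Delta$ with $f(\A)\subseteq P$ and every $a\in\A$, it may move from $q$ to $f(a)$ on the letter $e\cup a$.

An accepting run of the NPT uses only states of $P$, so each of its branches is an accepting run of the word automaton. Conversely, an accepting run of the word automaton on $\pi$ fixes a strategy and a run of the NPT along one branch. It assigns states of $P$ to all children that leave this branch. At each such child, attach a strategy and a run that is accepting from the assigned state. The result is a member of $\Omega$ with which $\pi$ complies. Now apply Fact~\ref{fact:words}(2).

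By positional determinacy, $q\in P$ iff one can choose a set $P'\ni q$, and for each state of $P'$ a transition with all successors in $P'$, so that the largest color on every cycle of the resulting graph is even. All such choices can be tried within the stated space.
\end{proof}

Now let $L$ be a property that all the environments in $\Omega$ realize. We determine when $L$ can replace $\Tr(\Omega)$ in~\eqref{eq:exact}, as far as the existence of solutions is concerned. The case studied in~\cite{ADMR} is $\Omega=\Str(L)$ and $H=\emptyset$.

\begin{definition}[Core]
The \emph{core} of a set $L$ of traces is
\[ \Core(L)=\{\pi\in L:\ \obs(\pi)\in\Tr(\obs(L))\}, \]
where $\Tr(\obs(L))$ is taken in the setting with variables $V$ and $A$.
\end{definition}

\begin{theorem}[When the implication is correct]\label{thm:char}
Let $\Omega$ be a regular assumption, and let $L$ be a regular set of traces with $\Omega\subseteq\Str(L)$. The following are equivalent:
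\begin{enumerate}
\item For every goal $\Gamma$, the goal $\Gamma$ is realizable assuming $\Omega$ iff $L\limp\Gamma$ is realizable.
\item The same holds for every goal definable in LTL.
\item $\Tr(\Omega)=\Core(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sigma\in\Omega$, then $u\mapsto\sigma(u)\cap V$ realizes $\obs(L)$. So we always have $\Tr(\Omega)\subseteq\Core(L)\subseteq L$. In particular, by~\eqref{eq:exact}, a strategy realizing $L\limp\Gamma$ is a solution. The step $1\to2$ is trivial.

For $3\to1$, let $\tau$ realize $\Gamma$ assuming $\Omega$. Let $\tau'$ follow $\tau$ while the current view is winning for $\obs(L)$. At the first view that is not, determinacy gives an agent strategy that keeps the observed trace out of $\obs(L)$, and $\tau'$ switches to it. Let $\pi\in L$ comply with $\tau'$. As $\obs(\pi)\in\obs(L)$, no switch occurs. So $\pi$ complies with $\tau$, and $\obs(\pi)\in\Tr(\obs(L))$ by Lemma~\ref{lem:linear}. Hence $\pi\in\Core(L)=\Tr(\Omega)$, and so $\pi\in\Gamma$. Thus $\tau'$ realizes $L\limp\Gamma$.

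For $2\to3$, suppose that $\Core(L)\setminus\Tr(\Omega)$ is non-empty. It is regular by Lemmas~\ref{lem:linear} and~\ref{lem:branching}, so it contains an ultimately periodic trace $\pi$. Let $a_0a_1\cdots$ be the actions of $\pi$, and let $o_i=v_0a_0\cdots v_i$ be its views. Call a view \emph{possible} if it is a view of a trace in $\Tr(\Omega)$. If all $o_i$ are possible, put $Z=\{\pi\}$. Otherwise let $o_j$ be the first one that is not, and let $Z$ be the set of traces having the view $o_j$. In both cases $Z\cap\Tr(\Omega)=\emptyset$.

Let $\Gamma$ consist of the traces outside $Z$ whose actions are $a_0a_1\cdots$. This goal is definable in LTL, because an ultimately periodic sequence is described by a finite prefix and by formulas $\X^k\G(x\leftrightarrow\X^l x)$ for its variables $x$. Playing $a_0a_1\cdots$ realizes $\Gamma$ assuming $\Omega$. By 2, some $\tau$ realizes $L\limp\Gamma$.

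We claim that $\tau(v_0\cdots v_i)=a_i$ whenever $o_0,\dots,o_i$ are possible. Use induction on $i$. Some trace with view $o_i$ complies with some $\sigma\in\Omega$. By the induction hypothesis, the play of $\tau$ and $\sigma$ also has the view $o_i$. This play is in $L$, hence in $\Gamma$, so its next action is $a_i$.

It remains to find a trace of $L\cap Z$ that complies with $\tau$, which is a contradiction. If all $o_i$ are possible, $\pi$ is such a trace. Otherwise, since $\pi\in\Core(L)$, the trace $\obs(\pi)$ complies with some $\sigma'\in\Str(\obs(L))$. By the claim, the play of $\tau$ and $\sigma'$ begins with $o_j$. It lies in $\obs(L)$, and any of its preimages in $L$ is as required.
\end{proof}

\begin{remark}[Special cases]
Let $\Omega=\Str(L)$. If $H=\emptyset$, condition 3 holds by definition. The step $3\to1$ uses regularity only for determinacy of the games with objective $\obs(L)$, so it gives the theorem of~\cite{ADMR} for Borel assumptions as well. Condition 3 also holds, whatever is hidden, if $\Tr(L)=L$. In Example~\ref{ex:fail} it fails: the core is all of $\omega$, while $\Tr(\omega)$ is defined by $\neg h$.
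\end{remark}

Testing the condition has the same complexity as synthesizing the implication.

\begin{theorem}\label{thm:test}
Given $V,H,A$ and an LTL assumption $\omega$, deciding whether $\Tr(\omega)=\Core(\omega)$ is 2\ET-complete.
\end{theorem}
\begin{proof}
Both $\omega$ and $\obs(\omega)$ have NBW of exponential size. So they have DPW with doubly exponentially many states and exponentially many colors. Lemma~\ref{lem:linear} gives DPW for $\Tr(\omega)$ and $\Tr(\obs(\omega))$ in doubly exponential time. The set $\Core(\omega)\setminus\Tr(\omega)$ is then an intersection of three DPW languages. Convert the three automata to NBW and test their product for emptiness.

For hardness, let $\psi$ be an LTL formula in a full-observation setting. Deciding whether $\Str(\psi)\neq\emptyset$ is 2\ET-hard, by~\cite{Ros92} and determinacy. Add a hidden variable $s$, a visible variable $r$ and an action variable $c$, and put
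\[ \varphi=\F\big(r\wedge\X\G\neg r\wedge(\psi\vee c)\big),\qquad \omega=s\limp\varphi . \]
The environment realizes $\omega$ by starting with $s$ false. For the same reason $\obs(\omega)$ contains all traces, so $\Core(\omega)=\omega$.

If $\Str(\psi)\ne\emptyset$, every history is winning for $\omega$: the environment raises $r$ one last time and realizes $\psi$ from that step. Then $\Tr(\omega)=\omega$. Otherwise the agent has a strategy realizing $\neg\psi$. By restarting it at every $r$ and never playing $c$, the agent realizes $\neg\varphi$. So no trace of $\Tr(\omega)$ starts with $s$ true. Some model of $\omega$ does, since $\varphi$ is satisfiable using $c$.
\end{proof}

\section{Solving Synthesis under Assumptions}

We first give the upper bounds of Theorem~\ref{thm:main}, and then show that they are tight.

\begin{tabbing}
===\====\=\+\kill
\textbf{Alg 1. Solving synthesis under a regular assumption}\\
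Given an NPT for $\Omega$ and an NBW for the complement of $\Gamma$.\\
1:\>Form an NBW for $\Tr(\Omega)$ by Lemma~\ref{lem:branching}.\\
2:\>By product and projection, form an NBW $\mathcal B$ for $\obs(\Tr(\Omega)\setminus\Gamma)$.\\
3:\>Determinize and complement $\mathcal B$, and solve the resulting parity game.
\end{tabbing}

By~\eqref{eq:exact}, $\tau$ is a solution iff $\mathcal B$ accepts no trace over $V\cup A$ that complies with $\tau$. So the algorithm is correct, and a positional strategy in the game gives a finite-state solution. If $\mathcal B$ has $m$ states, step 3 takes time $2^{\mathrm{poly}(m,|V\cup A|)}$. A blind strategy is just a sequence of actions, so a blind agent has a solution iff $\mathcal B$ is not universal. This can be tested in space polynomial in the size of $\mathcal B$.

By Facts~\ref{fact:words} and~\ref{fact:trees} and Lemma~\ref{lem:branching}, the size of $\mathcal B$ and the space needed to compute it are:
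\begin{itemize}
\item polynomial for NPT assumptions and DPW goals;
\item exponential for CTL or $\mu$-calculus assumptions and LTL goals;
\item doubly exponential for \CTLS{} or LTL assumptions and LTL goals.
\end{itemize}
This proves all the upper bounds of Theorem~\ref{thm:main} other than the quoted one. Non-emptiness of $\Omega$ can be checked within the same bounds. All the assumptions constructed below are non-empty.

\subsubsection*{Games with a hidden clock}

Our lower bounds go through one auxiliary game. In it the agent is checked at regular intervals, and knows the period of the checks but not their phase.

\begin{definition}[Clocked game]
A \emph{monitor} $M$ is a deterministic finite automaton over an alphabet $B\times\Sigma\times\{0,1\}$, with a distinguished sink $s_+$. Here $B=\{0,1\}$, or $B=\{0\}$, in which case $M$ is \emph{blind}. Let $N\ge2$. For a \emph{phase} $r\in\{0,\dots,N-1\}$, put $t^r_i=1$ if $r+i\equiv N-1\pmod N$, and $t^r_i=0$ otherwise. Positions with $t^r_i=1$ are \emph{ticks}. A map $f:B^+\to\Sigma$ \emph{wins} the game $G(M,N)$ if, for every infinite sequence $b_0b_1\cdots$ over $B$ and every phase $r$, the monitor reaches $s_+$ on the word $\big(b_i,f(b_0\cdots b_i),t^r_i\big)_{i\ge0}$.
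\end{definition}

The next lemma is a form of Reif's argument~\cite{Reif}. The point is that the monitor does not depend on $N$.

\begin{lemma}\label{lem:tm}
Fix a one-tape alternating Turing machine $T$ that uses at most $S(|x|)\geq|x|$ cells on non-empty inputs $x$. From $x$ one can compute in polynomial time a monitor $M_x$, with $O(|x|)$ states and a fixed alphabet, such that for every $N>S(|x|)$ the agent wins $G(M_x,N)$ iff $T$ accepts $x$. If $T$ is deterministic, $M_x$ can be taken blind.
\end{lemma}
\begin{proof}
We may assume that every configuration has two successors, numbered $0$ and $1$ and possibly equal, and that halting configurations repeat forever. We may also assume that the choice is existential in even steps and universal in odd steps. The input is accepted iff the existential player can force an accepting state.

Write a configuration as $\#$ followed by $N-1$ cells, with the state attached to the scanned cell. A computation is then an infinite word $y_0y_1\cdots$. There are functions $\mathit{next}_0$ and $\mathit{next}_1$, depending only on $T$, such that
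\[ y_{i+N}=\mathit{next}_d(y_{i-1},y_i,y_{i+1}), \]
where $d$ is the choice in step $\lfloor i/N\rfloor$ and $y_{-1}=\#$.

The letters of $\Sigma$ are pairs $(w_i,d_i)$ of a configuration symbol and a bit. The monitor keeps a \emph{current choice}, initially $0$. When it reads the $j$th $\#$ (counting from $0$) at position $i$, it sets the current choice to $d_i$ if $j$ is even, and to $b_i$ if $j$ is odd. It makes two checks.
\begin{enumerate}
\item If position $0$ is a tick, then the symbols before the next tick spell $\#$ followed by the initial tape, padded with blanks. This is checked symbol by symbol.
\item If $i<i'$ are consecutive ticks, then $w_{i'}=\mathit{next}_d(w_{i-1},w_i,w_{i+1})$. Here $d$ is the current choice just after position $i$, and $w_{-1}=\#$.
\end{enumerate}
When a check fails, the monitor enters a rejecting sink. Otherwise it enters $s_+$ on reading a symbol that carries an accepting state. This takes $O(|x|)$ states.

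If $T$ accepts $x$, the agent wins by writing the true computation and making winning existential choices.

Conversely, let $f$ win. The existential player simulates $f$. For odd $j$ it sets $b_{jN}$ to the universal choice in step $j$, and it sets all other $b_i$ to $0$. In each even step $j$ it chooses $d_{jN}$. Let $y$ be a resulting computation, and let $w$ be the word of symbols written by $f$. Neither depends on the phase. Since $f$ wins, $w$ has a first position $k$ that carries an accepting state, and in no phase does a check fail at or before $k$.

We show by induction that $w_i=y_i$ for all $i\le k$. For $i<N$, use check 1 in the phase where $0$ is a tick. For $i\ge N$, use check 2 in the phase where $i-N$ is a tick. The three symbols and the choice used by that check come from positions before $i$, so they are those of $y$. Hence $y$ reaches an accepting state.

If $T$ is deterministic, the choices are irrelevant and we take $B=\{0\}$.
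\end{proof}

\subsubsection*{Linear-time assumptions}

Call an LTL formula \emph{local} if it is a conjunction of formulas of the forms $\beta$ and $\G(\alpha\limp\X\beta)$, where $\alpha$ is Boolean over $E\cup A$ and $\beta$ is Boolean over $E$.

\begin{lemma}\label{lem:clock}
Given a monitor $M$ and $n\ge1$ in unary, one can compute in polynomial time LTL assumptions $\omega_1$ and $\omega_2$, each with a hidden variable $g$, such that:
\begin{enumerate}
\item $\omega_1$ is local, and $\F g$ is realizable assuming $\omega_1$ iff the agent wins $G(M,2^n)$.
\item $\F g$ is realizable assuming $\omega_2$ iff the agent wins $G(M,2^{2^n})$.
\end{enumerate}
If $M$ is blind, there are no visible variables.
\end{lemma}
\begin{proof}
Both formulas use the following variables. There is one visible variable $b$, which is replaced by false if $M$ is blind. Action variables encode $\Sigma$ in binary, in such a way that every assignment denotes a letter. Hidden variables encode a state of $M$ in binary, starting with the initial state, and $g$ holds exactly when this state is $s_+$. Further hidden variables $p_1,\dots,p_n$ hold a number $p$ that increases by one modulo $2^n$ at every step. Put $\last=p_1\wedge\dots\wedge p_n$. All these requirements are expressed by a local formula of polynomial size.

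\emph{Part 1.} The formula $\omega_1$ leaves the initial value of $p$ free. It requires that at every step the monitor reads $b$, the agent's letter and $\last$, and that the resulting state is stored at the next step. An environment realizes $\omega_1$ by choosing the initial value of $p$ and the values of $b$ as it likes, and everything else is determined. The initial value of $p$ is the phase, so this is the game $G(M,2^n)$.

\emph{Part 2.} Put $\ell=2^n$ and $N=2^\ell$. Now $p$ starts at $0$, and \emph{round} $i$ consists of the steps $i\ell,\dots,i\ell+\ell-1$. We add hidden variables $z$ and $\car$, and an action variable $\ch$ called the \emph{challenge}. The values of $z$ during a round are the digits of a number below $N$, least significant first. The local part of $\omega_2$ requires, in addition to the common requirements, that:
\begin{itemize}
\item $\car$ holds at the first step of each round, and $\car_{t+1}=\car_t\wedge z_t$ inside a round;
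\item the monitor reads a letter only at the last step of each round, and that letter consists of $b$, the agent's letter and $\car\wedge z$.
\end{itemize}
Call a trace that satisfies the local part \emph{honest} if
\begin{equation}\label{eq:honest}
z_{t+\ell}=z_t\oplus\car_t
\end{equation}
for all $t$. On an honest trace whose first number is $r$, the number in round $i$ is $r+i$ modulo $N$. Also, $\car\wedge z$ holds at the end of a round iff its number is $N-1$. So the monitor receives the ticks of phase $r$.

Write $\langle\alpha\rangle$ for $\neg\ch\U(\ch\wedge\alpha)$, which says that $\alpha$ holds at the first challenge from now on. Put
\[
\theta=\Big((\neg\ch\wedge\neg\last)\U\big(\neg\ch\wedge\last\wedge\X(\neg\last\U\ch)\big)\Big)\wedge\bigwedge_{j=1}^n\big(p_j\leftrightarrow\langle p_j\rangle\big).
\]
At step $t$, the first conjunct says that the first challenge at or after $t$ lies in the next round. The second says that $p$ has the same value there as at $t$. So $\theta$ holds at $t$ iff that challenge is at $t+\ell$. Let $\omega_2$ be the conjunction of the local part and
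\[ \chi=\G\Big(\theta\limp\big((z\oplus\car)\leftrightarrow\langle z\rangle\big)\Big). \]
We need two properties of $\omega_2$.

(a) \emph{Every honest trace is in $\Tr(\omega_2)$.} Let the environment play the values of $b$ and $z$ from the given trace regardless of the actions, and set its other variables as the local part prescribes. All traces that comply with this strategy are honest, so they satisfy $\chi$.

(b) \emph{Every trace in $\Tr(\omega_2)$ without challenges is honest.} Let $\pi$ be such a trace, complying with $\sigma\in\Str(\omega_2)$, and fix $t$. Add $\ch$ to the action at step $t+\ell$, and let $\pi'$ be the trace that $\sigma$ produces on the new actions. The environment moves first, so $\pi$ and $\pi'$ agree on $E$ up to and including step $t+\ell$. The trace $\pi'$ satisfies $\chi$, and it satisfies $\theta$ at $t$. This gives~\eqref{eq:honest} for $\pi'$, and hence for $\pi$.

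Suppose $f$ wins $G(M,N)$. Let the agent never challenge. At the end of each round let it play $f$, applied to the values of $b$ at the ends of the rounds so far. By (b), its play with any member of $\Str(\omega_2)$ is honest. So the monitor reaches $s_+$, and $\F g$ holds.

Conversely, let $\tau$ be a solution. Define $f(b_0\cdots b_i)$ to be the letter that $\tau$ plays on $b_0^\ell\cdots b_i^\ell$. Given $b_0b_1\cdots$ and $r$, consider the honest trace that complies with $\tau$, has first number $r$, and has $b=b_i$ throughout round $i$. By (a) and~\eqref{eq:exact} it satisfies $\F g$. Hence $f$ wins.
\end{proof}

Alternating polynomial, exponential and doubly exponential space equal \ET, 2\ET{} and 3\ET, respectively~\cite{CKS}. Apply Lemma~\ref{lem:tm} to a machine with doubly exponential space, and then Lemma~\ref{lem:clock}(2) with $n$ polynomial in $|x|$. Alternating machines give 3\ET-hardness under partial observation. Deterministic machines give 2\ES-hardness for a blind agent. This completes the LTL row of Theorem~\ref{thm:main}. We can also fix the variables.

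\begin{theorem}[One hidden variable suffices]\label{thm:three}
Let $H=\{h\}$ and $A=\{a\}$, and fix the goal $\F(h\wedge\X h\wedge\X\X h)$. Realizability under an LTL assumption is 3\ET-complete if $V=\{v\}$, and 2\ES-complete if $V=\emptyset$.
\end{theorem}
\begin{proof}
Take an instance with LTL assumption $\omega$ and goal $\F g$, where $g$ is hidden. Let $k$ bound the number of variables of each kind, and list the hidden ones as $h_1=g,h_2,\dots$. We encode one step by a \emph{frame} of $K=3k+3$ steps, with offsets $0,\dots,K-1$. In a frame, $h$ spells
\[ 0\,1\,1\;h_1\,0\;h_2\,0\cdots h_k\,0\;0^k, \]
with $0$ in place of missing variables. The variable $v$ carries the $j$th visible variable at offset $j$ and is false elsewhere. We omit $v$ for a blind agent. The variable $a$ carries the $j$th action variable at offset $2k+2+j$, and its other values are ignored. Call traces of this shape \emph{well formed}.

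On a well-formed trace, $\start=\neg h\wedge\X h\wedge\X\X h$ holds exactly at the beginnings of frames. Three consecutive values of $h$ are true somewhere iff $g$ is true in some frame. Well-formedness is expressed by requiring $\start$ initially, and by requiring that every $\start$ be followed by the prescribed zeros and, $K$ steps later, by $\start$.

Define $\omega^\sharp$ by replacing each variable by $\X^jh$, $\X^jv$ or $\X^ja$ for its offset $j$, replacing $\X$ by $\X^K$, and setting $(\varphi\U\psi)^\sharp=(\start\limp\varphi^\sharp)\U(\start\wedge\psi^\sharp)$. Let $\omega'$ be the conjunction of $\omega^\sharp$ and well-formedness. It has polynomial size, and its models are the well-formed traces that decode to models of $\omega$.

We claim that a well-formed trace $\pi$ is in $\Tr(\omega')$ iff its decoding is in $\Tr(\omega)$. A strategy realizing $\omega$ gives one realizing $\omega'$ that disregards the ignored values of $a$. In the other direction, let $\pi$ comply with $\sigma'\in\Str(\omega')$. Run $\sigma'$ with the ignored values of $a$ fixed to those of $\pi$, and decode its outputs. In each frame the environment's data precede the agent's data, so this is an environment strategy of the original setting. It realizes $\omega$, and the decoding of $\pi$ complies with it.

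At the action offsets of frame $i$, the agent has seen exactly the visible values of the original steps $0,\dots,i$. So by the claim and~\eqref{eq:exact}, solutions translate in both directions.
\end{proof}

\subsubsection*{Branching-time assumptions}

A branching-time assumption can hide information from an agent that sees every variable. It stores the information in the replies to an action that the agent cannot afford to take.

\begin{lemma}\label{lem:peek}
Given an LTL assumption $\omega$ under partial observation and $g\in E$, one can compute in polynomial time a \CTLS{} assumption $\varphi$ such that $\F g$ is realizable assuming $\omega$ iff $\F g$ is realizable assuming $\varphi$ under full observation. If $\omega$ is local, $\varphi$ can be taken in CTL.
\end{lemma}
\begin{proof}
We may assume $g\in V$. Indeed, a solution that sees $g$ can be replaced by one that always takes $g$ to be false. Against any environment the two plays agree up to the first move containing $g$.

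Add an action variable $\peek$, and call a sequence of actions \emph{clean} if $\peek$ does not occur in it. For $h\in H$ put $\hat h=\Ex\X(\peek\wedge\Ex\X h)$. For a formula $\psi$, let $\hat\psi$ be the result of replacing every $h\in H$ by $\hat h$. Define
\[
\varphi=\All\X\big((\G\neg\peek)\limp\hat\omega\big)\ \wedge\ \bigwedge_{h\in H}\All\G\big(\All\X\hat h\vee\All\X\neg\hat h\big).
\]

Let $\sigma'$ satisfy $\varphi$. For clean $u$ put
\[ \sigma'_\downarrow(u)=(\sigma'(u)\cap V)\cup\{h\in H:\hat h\text{ holds at the children of }u\}. \]
By the second conjunct of $\varphi$, the children of $u$ agree on each $\hat h$. By the first conjunct, $\sigma'_\downarrow$ therefore realizes $\omega$. Now take a solution of the original problem, and use it in the new one, ignoring $H$ and never peeking. Its plays with $\sigma'$ and with $\sigma'_\downarrow$ agree on $V\cup A$. So it solves the new problem.

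For the converse, let $\sigma$ realize $\omega$. Define $\sigma^\uparrow$ by
\begin{align*}
\sigma^\uparrow(u)&=\sigma(u)\cap V&&\text{if $u$ is clean,}\\
\sigma^\uparrow(uaa')&=\sigma(u)\cap H&&\text{if $u$ is clean, $a$ is any action and $\peek\in a'$,}
\end{align*}
and let all its other values be $\emptyset$. In the tree of $\sigma^\uparrow$, the formula $\hat h$ holds at a node $ua$ iff $h\in\sigma^\uparrow(uaa')$ for some $a'$ containing $\peek$. This happens iff $u$ is clean and $h\in\sigma(u)$. Hence $\sigma^\uparrow$ satisfies $\varphi$. Note that $\sigma^\uparrow$ never plays $g$ after a peek.

Let $\tau'$ solve the new problem, and put $\tau(v_0\cdots v_i)=\tau'(v_0\cdots v_i)\setminus\{\peek\}$. The play of $\tau'$ and $\sigma^\uparrow$ contains $g$ at some step $i$, so its actions before step $i$ are clean. Up to the environment's move at step $i$, it therefore agrees on $V\cup A$ with the play of $\tau$ and $\sigma$. So $\tau$ solves the original problem.

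Finally, let $\omega$ be local. The first conjunct of $\varphi$ distributes over the conjuncts of $\omega$, and every clean node lies on a clean branch. So a conjunct $\beta$ contributes the CTL formula $\All\X(\neg\peek\limp\hat\beta)$, and a conjunct $\G(\alpha\limp\X\beta)$ contributes
\[
\All\X\neg\Ex\Big[\neg\peek\U\big(\neg\peek\wedge\hat\alpha\wedge\Ex\X(\neg\peek\wedge\neg\hat\beta)\big)\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of the remaining lower bounds of Theorem~\ref{thm:main}]
Full observation is a special case of partial observation, so it suffices to treat full observation and blind agents.

\emph{\CTLS.} For full observation, apply Lemma~\ref{lem:peek} to the 3\ET-hard LTL instances. For a blind agent, replace the LTL assumption $\omega$ by $\All\X\omega$.

\emph{CTL and the $\mu$-calculus.} Apply Lemma~\ref{lem:tm} to machines with exponential space, and then Lemma~\ref{lem:clock}(1) with $n$ polynomial in $|x|$. For alternating machines, Lemma~\ref{lem:peek} gives 2\ET-hardness under full observation. For deterministic machines we get \ES-hardness for a blind agent, since $\Str(\omega_1)$ is defined by a conjunction of CTL formulas $\All\X\beta$ and $\All\X\All\G(\alpha\limp\All\X\beta)$. CTL translates into the $\mu$-calculus in polynomial time.

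\emph{NPT.} Use machines with polynomial space, and Lemma~\ref{lem:clock}(1) with $n=O(\log|x|)$. There are $O(\log|x|)$ variables. An NPT that remembers the previous letter of each branch accepts $\Str(\omega_1)$ and has polynomial size. Deterministic machines give \PS-hardness for a blind agent. For alternating machines, make $g$ visible as in Lemma~\ref{lem:peek}, and erase the remaining hidden variables from the transitions of the NPT. The new automaton accepts the strategies $u\mapsto\sigma(u)\cap V$ with $\sigma\in\Str(\omega_1)$. The solutions are unchanged, which gives \ET-hardness under full observation.
\end{proof}

It follows that no other small formula can take the place of the implication.

\begin{corollary}\label{cor:memory}\hspace{0pt}
\begin{enumerate}
\item There is no polynomial-time reduction to LTL realizability, with or without hidden variables, from synthesis under LTL assumptions with partial observation. The same holds for \CTLS{} assumptions with full observation.
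\item For all large $n$ there is an LTL assumption of size polynomial in $n$ under which a blind agent can realize $\F g$, but every finite-state solution has at least $2^{2^{2^n}}$ states. Any realizable LTL formula whose realizing strategies are all solutions has size $2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Run Alg 1 with the trivial assumption. This recovers the known facts~\cite{KV00} that realizability of an LTL formula $\psi$ under partial observation is in 2\ET, and that strategies with $2^{2^{O(|\psi|)}}$ states suffice. Part 1 now follows from the time hierarchy theorem.

For part 2, take a deterministic machine that, on input $1^n$, marks $2^{2^n}$ cells, runs a binary counter on them through all its values, and accepts. It uses $O(2^{2^n})$ cells. Apply Lemma~\ref{lem:tm}, and Lemma~\ref{lem:clock}(2) with parameter $n+1$. By their proofs, the letters that a solution plays at the ends of rounds spell the computation up to its first accepting state. So that state is written, but not during the first $2^{2^{2^n}}$ rounds.

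On the other hand, consider a blind strategy with $m$ states. Its state at the start of a round determines its letter in that round and its state at the start of the next. So every letter that it ever plays at the end of a round already appears in the first $m$ rounds. Hence $m\ge2^{2^{2^n}}$. The last claim follows by comparing this with $2^{2^{O(|\psi|)}}$.
\end{proof}

\section{Planning under Assumptions}

In~\cite{ADMR}, a planning domain $D$ is given by Boolean formulas for its initial states, preconditions and transitions. It induces a safety property $\omega_D$, which says that the environment obeys $D$ for as long as the agent respects the preconditions. This property has a DPW with $2^{O(|D|)}$ states that rejects only by entering a sink. Planning in $D$ under $\omega$ means synthesis under the assumption $\omega_D\wedge\omega$. We use the same definition, and allow fluents to be hidden. The \emph{domain}, \emph{goal} and \emph{assumption complexity} are obtained by varying one of the three inputs and fixing the other two. Hardness refers to some choice of the fixed inputs.

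\begin{theorem}\label{thm:planning}
For planning with partial observation, LTL assumptions and LTL goals, the domain complexity and the goal complexity are 2\ET-complete. The assumption complexity and the combined complexity are 3\ET-complete.
\end{theorem}
\begin{proof}
Take the product of the DPW for $\omega_D$ and $\omega$, and use Lemma~\ref{lem:linear} in step 1 of Alg 1. For a goal $\gamma$, the automaton $\mathcal B$ then has $2^{O(|D|+|\gamma|)}\cdot2^{2^{O(|\omega|)}}$ states, which gives the upper bounds.

The local formula $\omega_1$ of Lemma~\ref{lem:clock} describes a domain in which all actions are always available. So the domain complexity is 2\ET-hard, with the trivial assumption and the goal $\F g$. The goal complexity is 2\ET-hard already with full observation and the trivial assumption~\cite{ADMR}. For the assumption complexity, use Theorem~\ref{thm:three} with the unconstrained domain over its three variables.
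\end{proof}

\section{The Case of Finite Traces}

We turn to LTLf, that is, LTL interpreted on non-empty finite traces. Following~\cite{ADMR}, an environment strategy realizes an LTLf formula if every non-empty prefix of every complying trace satisfies it. With each action, the agent declares whether that action is its last. A solution must stop against every environment that realizes the assumption, and the resulting finite trace must satisfy the goal. An LTLf formula has a deterministic finite automaton (DFA) of doubly exponential size. Without assumptions, LTLf synthesis under partial observation is 2\ET-complete~\cite{DV16}.

\begin{theorem}\label{thm:finite}
Realizability of LTLf goals under LTLf assumptions is 3\ET-complete with partial observation, and 2\ES-complete for a blind agent.
\end{theorem}
\begin{proof}
Let $L$ be the set of infinite traces all of whose non-empty prefixes satisfy the assumption. Let $R$ be the set of non-empty finite prefixes of traces in $\Tr(L)$. By Lemma~\ref{lem:linear}, a DFA for $R$ can be built in doubly exponential time, and a trace is in $\Tr(L)$ as soon as all its non-empty prefixes are in $R$. For the goal $\gamma$, let $W$ be the set of non-empty finite words over $2^{V\cup A}$ outside $\obs(R\setminus\gamma)$. The complement of $W$ has a nondeterministic automaton of doubly exponential size.

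We claim that a solution exists iff the agent can force the observed trace to have a prefix in $W$. If it can, it stops at the first such prefix. Conversely, take a solution, continued arbitrarily after it stops, and an observed trace that complies with it. If the solution stops on this trace, it does so at a word of $W$. Suppose that it never stops and that no prefix is in $W$. Then all non-empty prefixes are in $\obs(R)$. K\"onig's lemma gives a trace of $\Tr(L)$ with these observations, on which the solution never stops. This is a contradiction.

So it suffices to solve a reachability game on the subset automaton for $W$, which takes triply exponential time. For a blind agent it suffices to test whether $W$ is non-empty, which takes doubly exponential space.

For hardness, take $\omega_2$ from Lemma~\ref{lem:clock}, and replace $\X$ by $\neg\X\neg$ in its local part. On a finite trace, $\theta$ still holds at $t$ iff the first challenge at or after $t$ exists and is at $t+\ell$. So an infinite trace satisfies $\omega_2$ iff all its non-empty prefixes satisfy the new formula, and the set of environments is unchanged. A solution over finite traces, continued arbitrarily, is a solution over infinite traces. Conversely, an agent that wins the clocked game plays as in Lemma~\ref{lem:clock} and simulates the monitor in each of the finitely many phases. It stops one step after all the simulations have reached $s_+$.
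\end{proof}

\section{Conclusion and Outlook}

With full observation, it makes no difference to realizability whether a linear-time assumption is read as a set of traces or as a set of strategies~\cite{ADMR}. For regular assumptions we have determined exactly when the two readings agree in the presence of hidden variables. In the worst case they are an exponential apart for LTL, and \CTLS{} assumptions incur the same extra cost even when nothing is hidden.

Our results are related to several other models of restricted opponents. For LTL assumptions, decidability alone also follows from that of hierarchical Strategy Logic with imperfect information~\cite{BMMRV}, since the environment is better informed than the agent. The bounds 2\ET{} for CTL and 3\ET{} for \CTLS{} also arise for synthesis in reactive environments~\cite{KMTV}. There the branching-time formula is the agent's goal, whereas our lower bounds use a fixed reachability goal. Asta and Avni~\cite{AA26} show that parity games against an explicit finite list of memoryless strategies are NP-complete. The last row of Theorem~\ref{thm:main} treats arbitrary regular sets of strategies.

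Two questions remain. The first is the complexity when the goal, too, is branching-time. The second is whether the multi-agent assumptions of~\cite{ADPR,ADMR26} admit a test like that of Theorem~\ref{thm:test} when the protagonist has partial observation.

\end{document}
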